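\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\med}{median}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\bf Sharp Excess Risk Rates for Near-optimal Individualized Treatment Recommendations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A near-optimal individualized treatment recommendation offers a patient every treatment whose expected outcome is within a factor $c$ of the best. Meng, Zhao, Fu and Qiao estimate it by outcome weighted learning with a bent loss. For linear rules with $p$ covariates and squared norm at most $s$, trained on $n$ patients, they bound the excess risk by $c(ps/n)^{1/2}$ up to logarithms. We show that their estimator also satisfies the bound $(cp\ln n/n)^{1/2}(ks)^{1/4}$, where $k$ is the number of treatments. This halves the exponents of $c$ and $s$ and needs no noise condition. For the bent hinge loss we then determine the minimax excess risk jointly in all five parameters, up to logarithms, whenever $ps$ exceeds a constant multiple of $k$. It is $\min\{1,(p\Gamma/n)^{1/2}\}$, with $\Gamma=\min\{c^2s,c\sqrt{ks}\}$ for estimators that return a linear rule and $\Gamma=\min\{c^2s,c\sqrt{ks},cks,ck\}$ for arbitrary estimators. The two additional terms are attained by thresholding and by clipping the angle margins. We also obtain the optimal dependence on $c$ in kernel learning.
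\end{abstract}

\section{Introduction}

An individualized treatment recommendation (ITR) uses the characteristics of a patient to choose a treatment. It can be estimated by modeling the outcome \citep{qian}, or by solving a weighted classification problem, an approach known as outcome weighted learning \citep[OWL;][]{zhao}. When several treatments are almost equally good, it is useful to report all of them. \citet{meng} called such a set an alternative individualized treatment recommendation (A-ITR). They estimated it by combining OWL with the bent losses developed for classification with reject and refine options \citep{bw,zwq}.

The main guarantee for this method, Theorem 1 of \citet{meng}, bounds the excess surrogate risk of a norm-constrained linear rule. Its logarithmic factors can be removed in expectation by Rademacher complexity \citep{bm,kst}, and \citet{wang} gives a bound of that type for penalized kernel OWL with two treatments. These results remain linear in the Lipschitz constant of the loss and in the norm of the rule. Sharper bounds are known for smooth losses \citep{sst}, and the interaction between norm and dimension has been worked out for the squared loss \citep{sst,shamir}. A bent loss, however, has a kink by design. For the logistic loss, \citet{hkl} proved a lower bound for linear estimators in two dimensions that grows like the square root of the norm, and \citet{foster} showed that nonlinear estimators avoid it. Dimension-free bounds have been studied for multicategory problems \citep{lei} and for regularized hinge-type objectives \citep{amop}. To our knowledge, none of this work gives the optimal rate for the A-ITR problem.

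In this paper, we first improve the rate for the estimator of \citet{meng} itself. Its excess risk grows with the fourth root of the norm budget $s$ and the square root of the near-optimal parameter $c$. We next propose two nonlinear modifications of the fitted rule. Clipping removes the dependence on $s$, and thresholding reduces the dependence on $c$ in any dimension. Finally, we prove lower bounds showing that the best of these three estimators is minimax optimal up to logarithms.

Section \ref{sec:bg} recalls the A-ITR problem and the available bounds. Section \ref{sec:method} introduces the two modifications, and Section \ref{sec:impl} discusses their computation. The convergence rates and their optimality are presented in Section \ref{sec:theory}, and Section \ref{sec:con} lists some open questions. The proofs are collected in the supplementary materials at the end.

\section{Background}\label{sec:bg}

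This section fixes notation and states the results to be improved. Throughout, $n,k\ge2$ and $c\ge1$, and $C$ denotes a positive universal constant that may change between occurrences. We write $v_+=\max(v,0)$ and $v_-=\max(-v,0)$.

\subsection{Alternative Individualized Treatment Recommendations}

We observe independent copies $(x_i,a_i,y_i)$, $i\le n$, of $(X,A,Y)$. Here $X$ is the covariate, $A\in\{1,\dots,k\}$ is the treatment, and $Y\ge0$ is an outcome for which small values are desirable. The propensity $\pi(j|x)$ is known. Put $\mu_j(x)=\E(Y|X=x,A=j)$ and $w=Y/\pi(A|X)$.

\begin{assumption}\label{as:w}
Treatment is unconfounded given $X$, all propensities are positive, and $w\le1$.
\end{assumption}

The optimal A-ITR is $\{j:\mu_j(x)\le c\min_i\mu_i(x)\}$. In angle-based learning \citep{zl}, the treatments are coded by the unit vertices $W_1,\dots,W_k$ of a centered regular simplex in $\R^{k-1}$. A rule $f$ with values in $\R^{k-1}$ has \emph{margins} $u_j(x)=\ip{W_j,f(x)}$, and the one-step method of \citet{meng} recommends $\{j:u_j(x)\ge0\}$. The map $f\mapsto u$ is a linear bijection from $\R^{k-1}$ onto
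$$\U=\Big\{u\in\R^k:\sum_ju_j=0\Big\},\qquad\text{with}\quad\|u\|_2^2=\frac{k}{k-1}\|f\|_2^2 .$$
We may therefore specify a rule by its margins. The risk and the excess $\ell$-risk over a class $\mF$ are
$$L(f)=\E\big[w\,\ell(u_A(X))\big]=\E\sum_j\mu_j(X)\ell(u_j(X)),\qquad e_\ell(f,\mF)=L(f)-\inf_{\mF}L .$$

All losses in this paper are nonnegative and $c$-Lipschitz, and are normalized by $\ell(0)=1$. Any other positive value of $\ell(0)$ reduces to this one on replacing $\ell(v)$ by $\ell(\ell(0)v)/\ell(0)$. In particular $L(0)\le1$. A loss is \emph{bent} if it is also convex and nondecreasing, has left derivative $1$ at zero, and equals $1+cv$ for $v\ge0$. The main example is the bent hinge loss $\ell(v)=(1+v)_++(c-1)v_+$.

\subsection{Existing Risk Bounds}

Let $\mF(p,s)$ consist of the rules $f(x)=\beta^Tx$ with $\beta\in\R^{p\times(k-1)}$ and $\|\beta\|^2\le s$ in Frobenius norm. Let $\mF(p)$ be the class of all linear rules. The estimator of \citet{meng} is
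\begin{equation}\label{erm}
\hat f\in\argmin_{f\in\mF(p,s)}\frac1n\sum_{i=1}^nw_i\,\ell(\ip{W_{a_i},f(x_i)}).
\end{equation}

\begin{assumption}\label{as:x}
$X\in[0,1]^p$.
\end{assumption}

They impose Assumptions \ref{as:w} and \ref{as:x} and a \emph{no-ties condition}, namely $P(\mu_j(X)=c_0\mu_i(X))=0$ for all $i\ne j$ and $c_0>0$. With $\tau_n=(\ln p_n/n)^{1/2}\to0$, their Theorem 1 states that, almost surely,
\begin{equation}\label{old}
e_\ell(\hat f,\mF(p_n))=O\big(\max\{c(p_ns_n)^{1/2}\tau_n\ln\tau_n^{-1},\ \delta_n\}\big),\qquad \delta_n=\inf_{\mF(p_n,s_n)}L-\inf_{\mF(p_n)}L .
\end{equation}

Two general tools give competing bounds. First, the observed margin is $\ip{z,\beta}$ with $z=xW_a^T$ and $\|z\|\le\kappa=\sqrt p$. For any $c$-Lipschitz loss and features of norm at most $\kappa$ in a Hilbert space, symmetrization and contraction give, for empirical risk minimization over $\|\beta\|^2\le s$,
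\begin{equation}\label{rad}
\E L(\hat f)-\inf_{\|\beta\|^2\le s}L\le2c\kappa\sqrt{s/n}
\end{equation}
\citep{bm,kst}. Second, the class has fewer than $pk$ parameters and its losses are at most $1+c\sqrt{ps}$. Relative deviation inequalities \citep{haussler} then give a leading term of order $\{c\sqrt{ps}\cdot pk\ln n/n\}^{1/2}$.

\section{Methodology}\label{sec:method}

We now describe two nonlinear maps from $\U$ to itself, to be applied to the margins of a linear rule. The loss is bent throughout this section.

\subsection{Clipped OWL Method}

Clipping a binary decision function is a standard device \citep{sc}. With $k$ treatments the margins must still sum to zero afterwards. We therefore truncate the negative margins at a level $M\ge1$ and shrink the positive ones in proportion. Set $T(0)=0$ and, for $u\neq0$,
$$T_j(u)=(u_j)_+\frac{\sum_i\min\{(u_i)_-,M\}}{\sum_i(u_i)_+}-\min\{(u_j)_-,M\}.$$
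The rule is trained with the loss
\begin{equation}\label{cliploss}
\tilde\ell_j(u)=\ell\big(-\min\{(u_j)_-,M\}\big)+\frac{c\,(u_j)_+}{\max\{1,\|u\|_1/(2Mk)\}} .
\end{equation}

\begin{proposition}\label{prop:clip}
For $u\in\U$, the vector $T(u)$ lies in $\U$ and has the same signs as $u$. Moreover, $0\le\tilde\ell_j(u)\le1+cMk$ and
$$\ell(T_j(u))\le\tilde\ell_j(u)\le\ell(u_j)+\ell(-M).$$
\end{proposition}

Thus clipping does not change the recommended set. For the bent hinge loss with $M=1$ we have $\ell(-M)=0$, so it never increases the loss either.

\subsection{Thresholded OWL Method}

\citet{zwq} soft-threshold angle margins to decide which of them should be treated as zero. We use a version that preserves their sum. For $\tau>0$, set $S(0)=0$ and, for $u\ne0$,
$$S_j(u)=(u_j-\tau)_+-(u_j)_-\frac{\sum_i(u_i-\tau)_+}{\sum_i(u_i)_+}.$$
Let $g(v)=c$ for $v>\tau$. For $v\le\tau$, let $g(v)$ be the left derivative of $\ell$ at $\min(v,0)$.

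\begin{proposition}\label{prop:thr}
For all $u\in\U$, $j\le k$ and $v\in\R$,
$$\ell(S_j(u))-\ell(v)\le g(u_j)(u_j-v)-\frac\tau c\,g(u_j)^2+k\tau .$$
\end{proposition}

This is a subgradient inequality with an additional negative term, which will cancel the squared gradients in the analysis of gradient descent. A cancellation of this kind was used by \citet{vdh} to obtain mistake bounds in online classification.

\section{Implementations}\label{sec:impl}

For the clipped method, choose a rule in $\mF(p)$ whose margins $\tilde u$ minimize $n^{-1}\sum_iw_i\tilde\ell_{a_i}(u(x_i))$ to within $1/n$. The estimator $\hat f^{\,T}$ has margins $T(\tilde u(x))$. No norm constraint is needed. The problem is not convex, and we do not claim an efficient algorithm for it.

The thresholded method makes one pass of projected gradient descent \citep{zink}. Let $\Phi$ be a feature map into a Hilbert space with $\|\Phi(x)\|\le\kappa$. For $\beta=(\beta_1,\dots,\beta_{k-1})$ let $f_\beta(x)=(\ip{\beta_j,\Phi(x)})_{j<k}$, and let $\mF_\Phi(s)=\{f_\beta:\|\beta\|^2\le s\}$. Linear learning is the case $\Phi(x)=x$ and $\kappa=\sqrt p$. Put
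$$z_i=\Phi(x_i)\otimes W_{a_i},\qquad\eta=\Big(\frac{s}{ck\kappa^2n}\Big)^{1/2},\qquad\tau=\frac{c\eta\kappa^2}{2}.$$
Starting from $\beta^{1}=0$, compute
$$\beta^{i+1}=\Pi\big(\beta^{i}-\eta\,w_i\,g(\ip{z_i,\beta^{i}})\,z_i\big),$$
where $\Pi$ is the projection onto $\{\|\beta\|^2\le s\}$. If $u^{i}$ denotes the margins of $f_{\beta^{i}}$, the estimator $\hat f^{\,S}$ has margins $n^{-1}\sum_{i\le n}S(u^{i}(x))$.

\section{Statistical Learning Theory}\label{sec:theory}

We now bound the excess $\ell$-risk of the three estimators and show that the bounds are sharp. Assumption \ref{as:w} is in force throughout. None of the upper bounds uses the no-ties condition.

\subsection{Linear Learning}

The first result concerns the original estimator \eqref{erm}. The loss need not be bent or even convex.

\begin{theorem}\label{thm:erm}
Suppose Assumption \ref{as:x} holds and $ps\ge1$. Let $L^*=\inf_{\mF(p,s)}L$, so that $L^*\le1$. With probability at least $1-n^{-2}$,
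$$e_\ell(\hat f,\mF(p,s))\le C\big(\sqrt{L^*}\,\Delta+\Delta^2\big),\qquad\Delta=\Big(\frac{cp\sqrt{ks}\,\ln n}{n}\Big)^{1/2}.$$
\end{theorem}

The Borel--Cantelli lemma puts this in the form of \eqref{old}.

\begin{corollary}\label{cor:as}
Suppose Assumption \ref{as:x} holds, $k$ is fixed, $p_ns_n\ge1$ and $cp_n\sqrt{s_n}\ln n=O(n)$. Then, almost surely,
$$e_\ell(\hat f,\mF(p_n))=O\big(\max\{(cp_n\ln n/n)^{1/2}s_n^{1/4},\ \delta_n\}\big).$$
\end{corollary}

Ignoring logarithms, $\Delta$ is the estimation term of \eqref{old} or \eqref{rad} divided by $(c^2s/k)^{1/4}$. It is also the parameter-counting bound divided by $(pk)^{1/4}$. For example, let $c$ and $k$ be fixed and $s=p$, so that every coefficient may be of order one. All three earlier bounds are then $p/\sqrt n$, while Theorem \ref{thm:erm} gives $p^{3/4}/\sqrt n$. The admissible dimension rises from about $n^{1/2}$ to about $n^{2/3}$. Similarly, if $\delta_n\asymp s_n^{-\alpha}$, the optimally tuned bound improves from $(p/n)^{\alpha/(2\alpha+1)}$ to $(p/n)^{2\alpha/(4\alpha+1)}$.

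The clipped estimator competes with all linear rules at once.

\begin{theorem}\label{thm:clip}
Let $\ell$ be bent, let $X$ have any distribution on $\R^p$, and let $L^*=\inf_{\mF(p)}L$. With probability at least $1-n^{-2}$,
$$e_\ell(\hat f^{\,T},\mF(p))\le2\ell(-M)+C\big(\sqrt{L^*}\,\Delta+\Delta^2\big),\qquad\Delta=\Big(\frac{cMkp}{n}\Big)^{1/2}\ln n\,\ln k .$$
\end{theorem}

For the bent hinge loss and $M=1$, both $s_n$ and $\delta_n$ have disappeared from the bound. The difficult part of Theorem \ref{thm:clip} is the dependence on $k$. The clipped loss has range of order $ck$ and there are about $pk$ parameters, so the usual argument gives $(ck^2p/n)^{1/2}$. We show that at a fixed resolution the normalized positive margins behave like a class with about $p$ parameters, however large $k$ is (Lemma \ref{lem:sketch}).

\begin{theorem}\label{thm:thr}
Let $\ell$ be bent. Then
$$\E\,e_\ell(\hat f^{\,S},\mF_\Phi(s))\le\kappa\sqrt{cks/n}.$$
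With probability at least $1-n^{-2}$, the excess risk is at most $2\kappa\sqrt{cks/n}+7\sqrt\xi+4\xi$, where $\xi=(1+c\kappa\sqrt s)\ln(2n^2)/n$.
\end{theorem}

To assess these bounds, define
$$\mathcal R_{\rm all}=\inf_{\check f}\sup_P\ \E\,e_\ell(\check f,\mF(p,s)).$$
The supremum is over distributions satisfying Assumptions \ref{as:w} and \ref{as:x}. The infimum is over all estimators, which may be randomized and may use the propensity function. Define $\mathcal R_{\rm lin}$ in the same way, but require $\check f$ to be a linear rule, of any norm. Put
$$\Gamma_{\rm lin}=\min\{c^2s,\ c\sqrt{ks}\},\qquad\Gamma_{\rm all}=\min\{c^2s,\ c\sqrt{ks},\ cks,\ ck\}.$$

\begin{theorem}\label{thm:minimax}
Let $\ell$ be the bent hinge loss, $p\ge4$ and $ps\ge216k$. Then
\begin{align*}
\frac1{C\ln k}&\le\frac{\mathcal R_{\rm lin}}{\min\{1,(p\Gamma_{\rm lin}/n)^{1/2}\}}\le C\sqrt{\ln n},\\
\frac1{C\ln k}&\le\frac{\mathcal R_{\rm all}}{\min\{1,(p\Gamma_{\rm all}/n)^{1/2}\}}\le C\ln n\,\ln k .
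\end{align*}
The same holds if the supremum is restricted to distributions that have $Y>0$ and satisfy the no-ties condition.
\end{theorem}

The condition $ps\ge216k$ says, up to a constant, that the class can give all $k$ margins a size of order one. Theorem \ref{thm:minimax} shows that $\hat f$ is optimal among linear estimators, up to logarithms, in the nontrivial range $p\Gamma_{\rm lin}\le n$. In particular, the exponents in Corollary \ref{cor:as} cannot be lowered for $s_n\ge1$. Every linear estimator is polynomially suboptimal when $s$ is much larger than $k$. The three regimes are as follows, with $c_k=\min(c,k)$.

\begin{center}
\begin{tabular}{lll}
\hline\hline
Norm budget & $\Gamma_{\rm all}$ & Attained by\\
\hline
$s\le k/c_k^2$ & $c\,c_k\,s$ & $\hat f$ if $c\le k$, and $\hat f^{\,S}$ if $c>k$\\
$k/c_k^2\le s\le k$ & $c\sqrt{ks}$ & $\hat f$\\
$s\ge k$ & $ck$ & $\hat f^{\,T}$\\
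\hline\hline
\end{tabular}
\end{center}

\subsection{Kernel Learning}

We turn to rules whose components are a function in a reproducing kernel Hilbert space (RKHS) plus an intercept.

\begin{assumption}\label{as:k}
The RKHS is separable, and its kernel satisfies $K(x,x)\le B$ for some $B\ge1$.
\end{assumption}

Take $\Phi(x)=(1,K(x,\cdot))$ and $\kappa^2=B+1$. The ball $\mF_\Phi(s)$ contains the data-dependent class used in Theorem 2 of \citet{meng}, so its approximation error is no larger. The estimation term in that theorem is $cB(s/n)^{1/2}\ln n$.

\begin{theorem}\label{thm:ker}
Let $\ell$ be bent and suppose Assumption \ref{as:k} holds. Use the empirical risk minimizer over $\mF_\Phi(s)$ if $c\le k$, and $\hat f^{\,S}$ otherwise. The expected excess risk over $\mF_\Phi(s)$ is then at most
$$2\{c\min(c,k)(B+1)s/n\}^{1/2}.$$
Conversely, let $\ell$ be the bent hinge loss and $Bs\ge216k$. There is a kernel satisfying Assumption \ref{as:k} for which the worst-case expected excess risk is at least
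\begin{align*}
&(C\ln k)^{-1}\min\big\{1,\{c\min(c,k)Bs/n\}^{1/2}\big\}&&\text{for every estimator},\\
&(C\ln k)^{-1}\min\big\{1,\ c\,(Bs/n)^{1/2}\big\}&&\text{for every estimator of the form }f_\beta .
\end{align*}
\end{theorem}

For fixed $k$, the worst-case rate over bounded kernels is therefore $\min\{1,(cBs/n)^{1/2}\}$ up to constants. The factor $c$ in the earlier bound is unavoidable for rules of the form $f_\beta$, and thresholding reduces it to $\sqrt c$. An almost sure version follows from the second part of Theorem \ref{thm:thr}.

\section{Conclusion}\label{sec:con}

We have sharpened the excess risk bound for linear A-ITR learning and identified the minimax rate in $(n,p,s,c,k)$ up to logarithmic factors. Several questions remain. One is to determine those logarithmic factors. Another is to attain the rate of Theorem \ref{thm:clip} in polynomial time. Finally, like the theorems they improve, our results concern the surrogate risk with known propensities. It would be useful to extend them to estimated propensities and to the probability of recommending a wrong set.

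\appendix
\section*{Supplementary Materials}

We write $\E_n$ for the empirical mean. The classes to which Lemma \ref{lem:dev} is applied depend continuously on a finite-dimensional parameter, so their suprema are measurable. Estimators are understood to be measurable selections.

\section{Proofs of Propositions \ref{prop:clip} and \ref{prop:thr}}

For $u\in\U$ we have $\sum_i(u_i)_+=\sum_i(u_i)_-=\|u\|_1/2$. It follows that $T(u)$ and $S(u)$ lie in $\U$.

\begin{proof}[Proof of Proposition \ref{prop:clip}]
The case $u=0$ is trivial. Otherwise, the factor multiplying $(u_j)_+$ in $T_j(u)$ is positive and at most $\min\{1,2Mk/\|u\|_1\}$. This gives the claim about signs. Since $\ell(v)=1+cv$ for $v\ge0$, it also gives $\ell(T_j(u))\le\tilde\ell_j(u)$. If $u_j\ge-M$ then $\tilde\ell_j(u)\le\ell(u_j)$, and otherwise $\tilde\ell_j(u)=\ell(-M)$. The bound $1+cMk$ follows from $(u_j)_+\le\|u\|_1/2$.
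\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:thr}]
If $u_j>\tau$, then $\ell(S_j(u))=\ell(u_j)-c\tau$, and $g(u_j)=c$ is the derivative at $u_j$. The claim follows from convexity.

In the other cases $0\le g(u_j)\le1$, so it suffices to show
$$\ell(S_j(u))-\ell(v)\le g(u_j)(u_j-v)+(k-1)\tau.$$
If $0\le u_j\le\tau$, then $S_j(u)=0$, $g(u_j)=1$, and $\ell(0)-\ell(v)\le-v\le u_j-v$. If $u_j<0$, then $S_j(u)\le0$ and
$$0\le S_j(u)-u_j=\frac{(u_j)_-}{\sum_i(u_i)_+}\sum_i\min\{(u_i)_+,\tau\}\le(k-1)\tau .$$
Now use that $\ell$ is $1$-Lipschitz on $(-\infty,0]$ and that $g(u_j)$ is a subgradient at $u_j$.
\end{proof}

\section{A Deviation Inequality}

The idea of covering the square root of a loss in the supremum norm appears in \citet{sst} for smooth losses. We need the following form. Let $l_n=\lceil\log_2\sqrt n\rceil$.

\begin{lemma}\label{lem:dev}
Let $\mathcal H$ be a class of functions with values in $[0,b^2]$, and put $\rho_l=2^{-l}b$. Suppose that, on any $2n$ points and for $1\le l\le l_n$, the vectors of values of $\sqrt h$, $h\in\mathcal H$, can be covered by $e^{H_l}$ supremum-norm balls of radius $\rho_l$. Then, with probability at least $1-n^{-2}$,
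$$\sup_{h\in\mathcal H}\big|\sqrt{\E h}-\sqrt{\E_nh}\big|\le\Lambda:=\frac C{\sqrt n}\Big(b\sqrt{\ln n}+\sum_{l=1}^{l_n}\rho_l\sqrt{H_l}\Big).$$
\end{lemma}

\begin{proof}
Add an independent second sample, with empirical mean $\E_n'$. Condition on the $2n$ points, and swap points $i$ and $n+i$ according to independent uniform signs $\sigma_i$. Swapping leaves the joint law of the samples unchanged.

Let $q\in\R^{2n}$ be the vector of values of $\sqrt h$, so that $\|q\|_2^2=n(\E_nh+\E_n'h)$. Choose a center at level $l$ within $\rho_l$ of $q$, subtract $\rho_l$ from each coordinate, and take positive parts. The resulting vector $q_l$ satisfies $0\le q_l\le q\le q_l+2\rho_l$ coordinatewise. So does $q_0=0$, for which we set $H_0=0$. With squares taken coordinatewise, the increment $d_l=q_l^2-q_{l-1}^2$ has $\|d_l\|_2\le8\rho_l\|q\|_2$. As $h$ varies, it takes at most $e^{H_l+H_{l-1}}$ values.

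By Hoeffding's inequality and a union bound, with probability at least $1-1/(2n^2)$ all these increments satisfy
$$\Big|\sum_{i\le n}\sigma_i(d_{l,i}-d_{l,n+i})\Big|\le2\|d_l\|_2\{H_l+H_{l-1}+\ln(4l_nn^2)\}^{1/2}.$$
The remainder obeys $\|q^2-q_{l_n}^2\|_1\le4\rho_{l_n}\|q\|_1\le4\sqrt2\,b\|q\|_2$. Summing over $l$ gives
$$|\E_nh-\E_n'h|\le\Lambda'(\E_nh+\E_n'h)^{1/2}\quad\text{for all }h,$$
where $\Lambda'$ has the same form as $\Lambda$. This implies $|\sqrt{\E_nh}-\sqrt{\E_n'h}|\le\Lambda'$.

For a fixed $h$ with $\E h>0$,
$$\E\big(\sqrt{\E_n'h}-\sqrt{\E h}\big)^2\le{\rm Var}(\E_n'h)/\E h\le b^2/n .$$
Hence $|\sqrt{\E_n'h}-\sqrt{\E h}|\le2b/\sqrt n$ with probability at least $3/4$, and this is trivial if $\E h=0$. Conditioning on the first sample, we conclude that the supremum in the lemma exceeds $\Lambda'+2b/\sqrt n$ with probability at most $(4/3)/(2n^2)$.
\end{proof}

\section{Proof of Theorem \ref{thm:erm}}

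Let $R=\sqrt{ps}\ge1$ and $h_\beta=w\,\ell(\ip{z,\beta})$. Then $0\le h_\beta\le b^2:=2cR$, and
$$\big|\sqrt{h_\beta}-\sqrt{h_{\beta'}}\big|\le\{c\,|\ip{z,\beta-\beta'}|\}^{1/2}.$$
It suffices to cover the ball $\|\beta\|^2\le s$ at radius $\alpha=\rho_l^2/c$ in the seminorm $\|\beta\|_*=\max_{i\le2n}|\ip{z_i,\beta}|$. Note that $R/(2n)\le\alpha\le R/2$. Since $\|\beta\|_*\le\sqrt p\|\beta\|$, a comparison of volumes gives logarithmic covering number at most $pk\ln(1+2R/\alpha)\le Cpk\ln n$.

A second bound is $CR^2\alpha^{-2}\ln n$. It is classical \citep[see][]{tz}, and we recall the Gaussian shift proof of the dual Sudakov inequality \citep{lt}. Let $G$ have independent centered normal entries of variance $v=\alpha^2/\{8p\ln(8n)\}$. A union bound gives $P(\|G\|_*\le\alpha/2)\ge1/2$. By symmetry and Jensen's inequality, $P(\|G-\beta\|_*\le\alpha/2)\ge e^{-s/(2v)}/2$ whenever $\|\beta\|^2\le s$. These events are disjoint for points more than $\alpha$ apart. A maximal separated set, which is a cover, therefore has at most $2e^{s/(2v)}$ elements, as claimed.

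Taking the better of the two covers at each level, we obtain
$$\rho_l\sqrt{H_l}\le C\sqrt{\ln n}\,\min\{\rho_l\sqrt{pk},\ cR/\rho_l\}.$$
The minimum decays geometrically on both sides of the radius at which its two arguments agree. Hence
$$\sum_l\rho_l\sqrt{H_l}\le C\{cR\sqrt{pk}\,\ln n\}^{1/2}=C\{cp\sqrt{ks}\,\ln n\}^{1/2}.$$
As $b^2\le2cp\sqrt{ks}$, Lemma \ref{lem:dev} applies with $\Lambda\le C\Delta$. On its event, the empirical optimality of $\hat f$ gives $L(\hat f)^{1/2}\le\sqrt{L^*}+2\Lambda$. Squaring proves the theorem. \qed

\section{Proof of Theorem \ref{thm:clip}}

We use the standard fact that $m$ affine functions on $\R^d$ realize at most $\sum_{i\le d}2^i\binom mi\le(2m+1)^d$ sign vectors in $\{-,0,+\}^m$. For $u\in\R^k$, define
$$\psi_j(u)=\frac{(u_j)_+}{\max(1,\|u\|_1)}\in[0,1].$$
The next lemma borrows two tools from streaming algorithms: the median form of the sketch of \citet{cm}, and the Cauchy sketch of \citet{indyk}.

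\begin{lemma}\label{lem:sketch}
Fix $x_i\in\R^p$ and $a_i\in\{1,\dots,k\}$ for $i\le2n$, and let $1/(4\sqrt n)\le\rho\le1$. The set
$$\big\{\big(\psi_{a_i}(Ux_i)^{1/2}\big)_{i\le2n}:U\in\R^{k\times p}\big\}$$
has a supremum-norm cover of radius $\rho$ whose logarithmic size is at most
$$Cp\min\{\rho^{-2}\ln^2n,\ k\ln(nk)\}.$$
\end{lemma}

\begin{proof}
We begin with the second bound. The signs of all $(Ux_i)_j$ divide $\R^{k\times p}$ into at most $(4nk+1)^{pk}$ sets, on each of which every $\|Ux_i\|_1$ is linear in $U$. For $\lambda>0$, we have $\psi_j(u)\ge\lambda$ exactly when $u_j\ge\lambda$ and $u_j\ge\lambda\|u\|_1$. Take $\lambda=(\nu\rho)^2$ for the integers $1\le\nu\le1/\rho$. On each set, the vector rounded down to multiples of $\rho$ then takes at most $(8n/\rho+1)^{pk}$ values.

For the first bound, put $\eta=\rho/7$.

\emph{Step 1: a random sketch.} Draw $Q_1$ independent uniformly random maps $\chi_l$ from $\{1,\dots,k\}$ to a set of $Q_0=\lceil4/\eta^2\rceil$ buckets. Draw $Q_2$ independent vectors $\xi_m\in\R^k$ with independent standard Cauchy entries. Both $Q_1$ and $Q_2$ are odd. Define
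$$y_{lj}(u)=\sum_{j':\,\chi_l(j')=\chi_l(j)}u_{j'},\qquad\hat u_j=\med_l\,y_{lj}(u),\qquad\hat N=\med_m|\ip{\xi_m,u}| .$$
Fix $u\ne0$ and $j$. Since $\E|y_{lj}(u)-u_j|\le\|u\|_1/Q_0$, this error exceeds $\eta^2\|u\|_1$ with probability at most $1/4$. The variable $|\ip{\xi_m,u}|/\|u\|_1$ has distribution function $(2/\pi)\arctan$. Its median is $1$, and its density is at least $1/6$ on $[1/2,3/2]$. By Hoeffding's inequality,
\begin{equation}\label{acc}
|\hat u_j-u_j|\le\eta^2\|u\|_1\quad\text{and}\quad\big|\hat N-\|u\|_1\big|\le\eta\|u\|_1
\end{equation}
hold except with probability $e^{-Q_1/8}+2e^{-Q_2\eta^2/18}$. They hold trivially for $u=0$.

Call $U$ \emph{well sketched} if \eqref{acc} holds for $(u,j)=(Ux_i,a_i)$ and all $i\le2n$. We can choose $Q_1\le C\ln n$ and $Q_2\le C\eta^{-2}\ln n$ so that every fixed $U$ is well sketched with probability at least $1/2$.

\emph{Step 2: accuracy.} Let $\hat\psi_j=(\hat u_j)_+/\max(1,\hat N)$. Under \eqref{acc}, replacing $u_j$ by $\hat u_j$ in the numerator changes $\psi_j^{1/2}$ by at most $\eta$. Replacing the denominator then multiplies the result by a factor in $[1-\eta,1+\eta]$. Therefore
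\begin{equation}\label{acc2}
\big|\min(1,\hat\psi_j)^{1/2}-\psi_j(u)^{1/2}\big|\le\eta+\eta(1+\eta)\le3\eta .
\end{equation}

\emph{Step 3: counting.} Fix the maps and the Cauchy vectors. All bucket sums and Cauchy projections of $Ux$ are the coordinates of $\Theta x$, where $\Theta$ is a matrix depending on $U$ with
$$d=p(Q_0Q_1+Q_2)\le Cp\eta^{-2}\ln n$$
entries. Define the \emph{code} of $U$ as the list of truth values of $\hat\psi_{a_i}(Ux_i)\ge\lambda$, for $i\le2n$ and $\lambda=(\nu\eta)^2$ with integers $1\le\nu\le1/\eta$.

The inequality $\hat\psi_j\ge\lambda$ means that $\hat u_j\ge\lambda$ and $\hat u_j\ge\lambda\hat N$. The latter holds exactly when there are a majority of indices $l$ and a majority of indices $m$ such that $y_{lj}\ge\lambda|\ip{\xi_m,u}|$ for all these pairs. So the code is determined by the signs of $y_{lj}-\lambda$ and $y_{lj}\pm\lambda\ip{\xi_m,u}$ at the $2n$ points. These are at most $2n\eta^{-1}Q_1(1+2Q_2)\le n^C$ affine functions of $\Theta$. Hence there are at most $\exp(Cd\ln n)$ codes.

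\emph{Step 4: packing.} Take any finite family of matrices $U$ whose vectors are pairwise more than $\rho$ apart. By Step 1 and averaging, for some realization of the sketch at least half of them are well sketched. By \eqref{acc2}, two well sketched matrices with the same code have vectors within $3\eta+\eta+3\eta=\rho$ of each other. Thus the family has at most $2\exp(Cd\ln n)$ members. A maximal such family gives the required cover.
\end{proof}

We apply Lemma \ref{lem:dev} to the functions $h=w\,\tilde\ell_A(u(X))$, where $u$ ranges over the margins of $\mF(p)$. By Proposition \ref{prop:clip} we may take $b^2=2cMk$. For nonnegative numbers,
$$|\sqrt{v_1+v_2}-\sqrt{v_1'+v_2'}|\le|\sqrt{v_1}-\sqrt{v_1'}|+|\sqrt{v_2}-\sqrt{v_2'}|.$$
Since $w\le1$, it suffices to cover the square root of each term of \eqref{cliploss} at radius $\rho_l/2$.

The square root of the first term is a continuous nondecreasing function of $\ip{z,\beta}$ with values in $[0,1]$. One ball suffices if $\rho_l\ge2$. Otherwise, rounding it to multiples of $\rho_l/2$ requires at most $2/\rho_l\le2\sqrt n$ affine comparisons per point. The logarithmic covering number is then at most $Cpk\ln n$. This term contributes at most $C\sqrt{pk\ln n}$ to $\sum_l\rho_l\sqrt{H_l}$.

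The second term equals $b^2\psi_j(u/(2Mk))$. Use Lemma \ref{lem:sketch} with $\rho=2^{-l-1}$, together with $\sqrt{k\ln(nk)}\le Ck\ln n$. The contribution of this term is at most
$$Cb\sqrt p\,\ln n\sum_{l\ge1}\min(1,2^{-l}k)\le Cb\sqrt p\,\ln n\,\ln k .$$

Thus $\Lambda\le C\Delta$. On the event of Lemma \ref{lem:dev}, Proposition \ref{prop:clip} and approximate empirical optimality give
$$L(\hat f^{\,T})^{1/2}\le(\inf_h\E h)^{1/2}+\Lambda_1\le\{L^*+\ell(-M)\}^{1/2}+\Lambda_1,\qquad\Lambda_1=2\Lambda+n^{-1/2}.$$
Squaring yields $L(\hat f^{\,T})-L^*\le2\ell(-M)+2\Lambda_1\sqrt{L^*}+2\Lambda_1^2$. \qed

\section{Proof of Theorem \ref{thm:thr}}

The risk is convex and continuous, so it has a minimizer $\beta^*$ on the ball, with value $L^*\le1$. Write $g_i=g(\ip{z_i,\beta^{i}})$. Projection does not increase the distance to $\beta^*$. Expanding $\|\beta^{i+1}-\beta^*\|^2$, summing over $i$, and using $w_i^2\le w_i$, we get
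$$\sum_iw_ig_i\ip{z_i,\beta^{i}-\beta^*}\le\frac s{2\eta}+\frac{\eta\kappa^2}2\sum_iw_ig_i^2 .$$
Let $h_i=w_i\ell(S_{a_i}(u^{i}(x_i)))$ and $h_i^*=w_i\ell(\ip{z_i,\beta^*})$. Since $\eta\kappa^2/2=\tau/c$, the negative term in Proposition \ref{prop:thr} cancels the last sum. Hence
\begin{equation}\label{regret}
\frac1n\sum_i(h_i-h_i^*)\le\frac s{2\eta n}+k\tau=\kappa\sqrt{cks/n}.
\end{equation}
Let $\bar L$ be the average over $i$ of the conditional mean of $h_i$ given the first $i-1$ observations. By convexity, $L(\hat f^{\,S})\le\bar L$. Taking expectations in \eqref{regret} proves the first claim.

Both $h_i$ and $h_i^*$ lie in $[0,H]$, where $H=1+c\kappa\sqrt s$. Let $0<\lambda\le1$. For $0\le y\le\lambda$ we have $e^{-y}\le1-(1-\lambda/2)y$ and $e^y\le1+(1+\lambda)y$. Apply these to $\lambda h_i/H$ and $\lambda h_i^*/H$, condition successively, and use Markov's inequality. Each of
$$(1-\lambda/2)\bar L\le\frac1n\sum_ih_i+\frac\xi\lambda,\qquad\frac1n\sum_ih_i^*\le(1+\lambda)L^*+\frac\xi\lambda$$
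then fails with probability at most $1/(2n^2)$. With \eqref{regret}, they give
$$\bar L-L^*\le2\kappa\sqrt{cks/n}+3\lambda+4\xi/\lambda.$$
Take $\lambda=\min(1,\sqrt\xi)$. \qed

\section{Proof of Theorem \ref{thm:minimax}}

\subsection{Upper Bounds}

The zero rule has excess risk at most $1$. The term $c^2s$ comes from \eqref{rad}, and $cks$ comes from Theorem \ref{thm:thr}. The terms $c\sqrt{ks}$ and $ck$ come from Theorem \ref{thm:erm} and from Theorem \ref{thm:clip} with $M=1$, the zero rule being used if $\Delta>1$. In those two theorems the exceptional event adds at most $b^2/n^2\le C\Delta^2$ to the expectation.

\subsection{Preliminaries for the Lower Bounds}

Let $q$ be the largest power of two with $q\le p$. Then $q>p/2$ and $q-2>p/4$. Let $\one,h_0,h_1,\dots,h_{q-2}$ be the rows of a Hadamard matrix of order $q$, the first consisting of ones, padded with zeros to length $p$. For $m\le q-2$ and $\bar u,v_0,\dots,v_m\in\U$, consider the linear rule with margins
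$$u(x)=\frac3q\Big(\ip{\one,x}\bar u+\sum_{i=0}^m\ip{h_i,x}v_i\Big).$$
By orthogonality,
\begin{equation}\label{had}
u\big((\one+\lambda h_i)/3\big)=\bar u+\lambda v_i,\qquad\|\beta\|^2\le\frac{18}p\Big(\|\bar u\|_2^2+\sum_i\|v_i\|_2^2\Big).
\end{equation}
The points $(\one+\lambda h_i)/3$ with $|\lambda|\le1$ lie in $[0,1]^p$.

Both constructions split the treatments into a set $I$ of size $r$ and a set $J$ of size $t=k-r\ge r$. The propensities $\pi_j$ are fixed and do not depend on $x$. We specify $w\in\{0,1\}$ and set $Y=w\pi_A$. The distributions are indexed by independent uniform signs $\sigma_{ij}$, for $1\le i\le m$ and $j\in J$. It suffices to bound the excess risk averaged over these signs.

Each pair $(i,j)$ has a \emph{cell}, which is a set of values of $(X,A)$. The cells are disjoint and have a common probability $\varrho$. An observation in cell $(i,j)$ reveals a $\pm1$ variable with mean $\epsilon\sigma_{ij}$, and the data contain no other information on the signs. Put
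$$\theta_{ij}=\E(\sigma_{ij}|\text{data}),\qquad\theta_i=\max_{j\in J}|\theta_{ij}| .$$

\begin{lemma}\label{lem:post}
Let $\lambda=\min\{1,(n\varrho)^{-1/2}\}$ and $\epsilon=\lambda/\{112(3+\ln2k)\}$. Then $\E\theta_i\le1/56$.
\end{lemma}

\begin{proof}
Let $D_{ij}$ be the sum of the variables revealed in cell $(i,j)$. Bayes' formula gives $\theta_{ij}=\tanh(D_{ij}\,{\rm artanh}\,\epsilon)$, so $|\theta_{ij}|\le2\epsilon|D_{ij}|$. Also,
$$\E e^{\pm\lambda D_{ij}}\le\exp\{n\varrho(\cosh\lambda-1+\epsilon\sinh\lambda)\}\le\exp(3n\varrho\lambda^2)\le e^3.$$
By Jensen's inequality, $\E\max_j|D_{ij}|\le(3+\ln2k)/\lambda$.
\end{proof}

We use this value of $\epsilon$. In each construction it is then enough to show that $1/\varrho\ge p\Gamma/C$ and that the average excess risk is at least $\epsilon/C$.

\subsection{Arbitrary Estimators}

\emph{The distributions.} Let $r^*$ be the point of $[\max(1,k/c),\,k]$ nearest to $\sqrt{ks}$, and let $r=\lceil r^*/3\rceil$. Then $r^*/3\le r\le r^*$, $r\le k/2$ and $t\le3cr$. Considering the three possible positions of $\sqrt{ks}$ shows that $c\min(r^*,ks/r^*)=\Gamma_{\rm all}$. Set
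$$m=\min\{q-2,\ \lfloor psk/(144r^2)\rfloor\}.$$
Since $psk/(144r^2)\ge ps/(36k)\ge1$, we have $m\ge(p/288)\min(1,ks/r^2)$.

Let $X$ be uniform on the points $x_i=(\one+h_i)/3$, $1\le i\le m$. With $Z=cr+t\le4cr$, take $\pi_j=c/Z$ on $I$ and $\pi_j=1/Z$ on $J$. Given $(X,A)=(x_i,j)$, let $w$ have mean $1/2$ if $j\in I$ and $(1-\epsilon\sigma_{ij})/2$ if $j\in J$. With $\mu_0=1/(2Z)$, this means
$$\mu_j(x_i)=c\mu_0\quad(j\in I),\qquad\mu_j(x_i)=\mu_0(1-\epsilon\sigma_{ij})\quad(j\in J).$$
The cell $(i,j)$ is $\{X=x_i,A=j\}$, and it reveals $1-2w$. Thus $1/\varrho=mZ\ge mcr\ge p\Gamma_{\rm all}/C$. Put $G=cr\mu_0\epsilon$, so that $G\ge\epsilon/8$.

\emph{The best linear rule.} Let $f_\sigma$ have the following margins at $x_i$:
$$\frac r{2t}(1+\sigma_{ij})\quad(j\in J),\qquad-\frac1{2t}\sum_{j'\in J}(1+\sigma_{ij'})\in[-1,0]\quad(j\in I).$$
We realize it through \eqref{had}, with $\bar u$ the mean of this vector over the signs, $v_i$ the centered part, and $v_0=0$. Then
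$$\|\bar u\|_2^2=\frac{r^2}{4t}+\frac r4\le\frac k4,\qquad\E\|v_i\|_2^2=\frac{r^2+r}{4t}\le\frac{r^2}k.$$
Hence $\E\|\beta\|^2\le s/4$, and $f_\sigma\notin\mF(p,s)$ with probability at most $1/4$.

Direct substitution shows that $L(0)-L(f_\sigma)$ is $G$ times the fraction of the signs that equal $1$. It lies in $[0,G]$ and has mean $G/2$. Using the zero rule whenever $f_\sigma$ is infeasible, we get
\begin{equation}\label{gain}
\E\Big[L(0)-\inf_{\mF(p,s)}L\Big]\ge G/4 .
\end{equation}

\emph{The estimator.} If $0\le\nu\le c\mu$, the bent hinge loss satisfies
$$\mu\{1-\ell(v)\}\le(\mu-\nu)_+-\nu v\qquad(v\in\R),$$
as one checks on each of its three linear pieces. Let $\bar\mu_j$ be the posterior mean of $\mu_j(x_i)$, and take $\nu=c\mu_0(1-\epsilon\theta_i)\le c\min_j\bar\mu_j$. Summing over $j$, we find that every $u\in\U$ satisfies
$$\sum_j\bar\mu_j\{1-\ell(u_j)\}\le\sum_j(\bar\mu_j-\nu)_+\le(cr+2t)\mu_0\epsilon\theta_i\le7G\theta_i .$$
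By Lemma \ref{lem:post}, every estimator has $\E[L(0)-L(\check f)]\le G/8$. Together with \eqref{gain}, this shows that the average excess risk is at least $G/8\ge\epsilon/64$.

\subsection{Linear Estimators}\label{sec:proper}

Here linearity forces a rule that does well at one point to have positive margins at many others.

\emph{The distributions.} Let $r=\lfloor k/2\rfloor$, so that $1\le t/r\le2$, and set
$$\alpha=\max\Big\{\frac1c,\Big(\frac s{216k}\Big)^{1/2}\Big\},\quad\gamma=\frac{\alpha t}r,\quad\omega=\frac1{2c\alpha}\le\frac12,\quad m=\min\Big\{q-2,\Big\lfloor\frac{ps}{216k\alpha^2}\Big\rfloor\Big\}.$$
The number inside the floor lies in $[1,p]$, so $m\ge ps/(864k\alpha^2)$. Put $\bar x=\one/3$ and $x_{i\pm}=(\one\pm h_i)/3$ for $1\le i\le m$. There are two cases.
\begin{itemize}
\item If $\gamma>1/3$, let $x'=\bar x/\gamma$ and $\iota=0$.
\item If $\gamma\le1/3$, let $x'=(\one+(1-\gamma)h_0)/3$, $x''=(\one-\gamma h_0)/3$ and $\iota=1$.
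\end{itemize}
Terms multiplied by $\iota$ are absent in the first case. All the points lie in $[0,1]^p$, and
\begin{equation}\label{comb}
\bar x=(x_{i+}+x_{i-})/2=\gamma x'+\iota(1-\gamma)x'' .
\end{equation}

Give $x'$ probability $1/4$, give $x''$ probability $\iota/4$, and give each $x_{i\pm}$ probability $\omega/(2m)$. Put the remaining probability on $\one$, where $w=0$. Take $\pi_j=1/(2r)$ on $I$ and $\pi_j=1/(2t)$ on $J$. At $x'$ and $x''$, let $w=1$ if $A\in I$ and $w=0$ otherwise. At $x_{i\pm}$, let $w=0$ if $A\in I$, and let $w$ have mean $(1\mp\epsilon\sigma_{ij})/2$ if $A=j\in J$.

The cell $(i,j)$ is $\{X\in\{x_{i+},x_{i-}\},A=j\}$, and it reveals $\pm(1-2w)$. Thus
$$1/\varrho=4c\alpha mt\ge\frac{cps}{432\alpha}\ge\frac{p\Gamma_{\rm lin}}{432}.$$

\emph{The best linear rule.} In \eqref{had}, let $\bar u$ equal $\alpha$ on $J$ and $-\gamma$ on $I$. For $i\ge1$, let $v_i$ equal $\alpha\sigma_{ij}$ at $j\in J$ and $-(\alpha/r)\sum_{j\in J}\sigma_{ij}$ on $I$. Let $v_0=\iota\bar u/\gamma$. Then $\|v_0\|_2^2\le k$, and each of the other $m+1$ vectors has squared norm at most $3k\alpha^2$. Therefore
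$$\|\beta\|^2\le(18k+108mk\alpha^2)/p\le s.$$
The margins on $I$ are $-1$ at $x'$ and $0$ at $x''$. The margin of $j\in J$ at $x_{i\pm}$ is $\alpha(1\pm\sigma_{ij})$. The risk of this rule is consequently
\begin{equation}\label{comp}
\frac\iota8+\frac\omega4\{1+c\alpha(1-\epsilon)\}=\frac\iota8+\frac\omega4+\frac{1-\epsilon}8 .
\end{equation}

\emph{The estimator.} Consider any linear rule, and let
$$y(x)=\frac1r\sum_{j\in J}u_j(x)=-\frac1r\sum_{j\in I}u_j(x),\qquad\theta=\frac1m\sum_i\theta_i.$$
At $x_{i\pm}$, the posterior mean of $w$ for a treatment in $J$ is at least $(1-\epsilon\theta_i)/2$. Apply Jensen's inequality within $I$, within $J$, and to each pair $x_{i\pm}$. The posterior mean of the risk is at least
$$\frac18\ell(-y(x'))+\frac\iota8\ell(-y(x''))+\frac\omega4(1-\epsilon\theta)\,\ell\Big(\frac rt\,y(\bar x)\Big).$$
Use $\ell(v)\ge1+cv$ in the last term, followed by \eqref{comb}. With $\nu_1=1-\epsilon\theta\in[1/2,1]$ and $\nu_2=\nu_1(1-\gamma)/\gamma$, the display is at least
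$$\frac18\{\ell(-y(x'))+\nu_1y(x')\}+\frac\iota8\{\ell(-y(x''))+\nu_2y(x'')\}+\frac{\omega\nu_1}4 .$$
The first braced expression is at least $\nu_1$, because $\ell(-y)\ge(1-y)_+\ge\nu_1(1-y)$. If $\iota=1$, then $1/c\le\gamma\le1/3$, so $1\le\nu_2\le c$. Thus $\nu_2$ is a subgradient of $\ell$ at zero, and the second braced expression is at least $1$. Subtracting \eqref{comp} leaves at least
$$\frac\epsilon8-\epsilon\theta\Big(\frac18+\frac\omega4\Big)\ge\frac\epsilon8(1-2\theta).$$
By Lemma \ref{lem:post}, the average excess risk is at least $\epsilon/9$.

\subsection{Removing Ties}

In either construction, let $V$ be an independent uniform variable on $(0,1)$, and replace $(X,w)$ by
$$X^\zeta=(1-\zeta V)X,\qquad w^\zeta=(1-\zeta)w+\zeta V^A\in(0,1].$$
The original support is finite and excludes the origin, so $X^\zeta$ determines $(X,V)$ for small $\zeta>0$. The new conditional means are $(1-\zeta)\mu_j(X)+\zeta\pi_jV^j$. They are polynomials in $V$ of distinct degrees, so the no-ties condition holds.

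An estimator $\check f$ for the new model yields one for the original model: generate the variables $V$ for the sample, and output $x\mapsto\E_V\check f((1-\zeta V)x)$. This rule is linear, or affine, if $\check f$ is. In the first construction all $\mu_j$ are positive, so the average exists whenever the new risk $L^\zeta(\check f)$ is finite. By Jensen's inequality, its original risk is at most $L^\zeta(\check f)/(1-\zeta)$. Also $L^\zeta\le L+\zeta(1+2c\sqrt{ps})$ on $\mF(p,s)$. Taking $\zeta$ small preserves both lower bounds up to a factor of two. \qed

\section{Proof of Theorem \ref{thm:ker}}

The upper bound follows from \eqref{rad} and Theorem \ref{thm:thr}.

For the lower bounds, take $K(x,x')=Bx^Tx'/p$ on $[0,1]^p$. Then $\mF_\Phi(s)$ contains $\mF(p,Bs/p)$, to which Theorem \ref{thm:minimax} applies. For large $p$,
$$p\Gamma_{\rm all}=c\min(c,k)Bs,\qquad p\Gamma_{\rm lin}=c^2Bs.$$
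This proves the first lower bound. It also proves the second when $c<6$, since then $\min(c,k)\ge c/3$.

If $c\ge6$ and $p$ is large, the construction of Section \ref{sec:proper} has $\alpha=1/c$ and $\gamma\le1/3$. Both combinations in \eqref{comb} are then convex combinations. The argument there therefore applies to all affine rules, and hence to every $f_\beta$. \qed

\end{document}
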